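# The generalization error of interactive distributed learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, the training set is spread over many users, who release short or randomized messages over many rounds. Each example can be reused any number of times, and the server can process the messages in any way. How much can such a procedure overfit? Classical bounds depend on the dimension $d$ or on the total length of the transcript. Both are vacuous when $n$ users each send a few bits about an example of dimension $d\ge n$.

We show that the answer depends on the information released by a *single* user. For Gaussian features, arbitrary labels, and losses of bounded Barron norm, the largest generalization gap of a fully interactive protocol with $B$ bits per user is of order $\sqrt{B/n}$, whenever $\log n\le B\le \min(n,d)$. The upper bound extends to locally private protocols with a large privacy parameter, and to sub-Gaussian features with $B+\sqrt d$ in place of $B$. We apply it to the training of classifiers, and to uncoupled learning in a random game, where the communication needed per player jumps from $O(1)$ to $\Theta(n)$ at an explicit threshold.

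## 1 Introduction

Statistical models are increasingly trained on data that never leave the devices on which they were collected. In federated learning, a server repeatedly sends a model to the users, who answer with updates that may be quantized, sparsified or perturbed by noise [MMR+17, AGL+17]. The price of such constraints in estimation error has been studied in depth [BGM+16, BHÖ20]. One also expects a benefit, since a learner that sees little of each example should find it hard to memorize the training set.

This paper quantifies that benefit. *How large can the gap between training and test error be, if each of $n$ users releases $B$ bits and the procedure is otherwise arbitrary?*

The standard tools do not answer this question. Uniform convergence gives a gap of order $\sqrt{d/n}$ and ignores communication. Description length and mutual information give $\sqrt{L/n}$ for a transcript of $L$ bits [DFH+15, XR17], but here $L=nB$. The usual guarantee from $\varepsilon$-differential privacy is informative only for small $\varepsilon$.

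Sharper bounds have been developed for distributed algorithms [YDP20, BDP22, SCZ22, SCZW24]. Their gains rely on the structure of the algorithm, for instance on a server that averages local models, or on fresh data in each round. For general interactive protocols and nonlinear losses, we know of no earlier bound that is non-trivial when $d=n$ and $B=\log^2 n$.

Our main result is that the dimension in the uniform convergence bound can be replaced by $B$, and that this is optimal. In particular, a transcript of $o(n^2)$ bits, spread evenly over the users, cannot be used to overfit.

The setting has three ingredients.

**Data.** User $i\le n$ holds an example $z_i=(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. The examples are independent, and $z_i$ has law $P_i$. We write $\mu(f)=\int f\,d\mu$. The training and test errors of a loss function $f$ are
$$\widehat R(f)=\frac1n\sum_{i=1}^n f(z_i),\qquad R(f)=\frac1n\sum_{i=1}^n P_i(f).$$

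**Protocols.** A protocol is a finite binary tree whose internal nodes are assigned to users. At each node, the assigned user announces a bit, which may depend on their example, the earlier bits and private coins. Public coins are allowed, and we condition on them. The output $f$ is an arbitrary function of the transcript. The protocol *uses $B$ bits* if no user speaks more than $B$ times on any path of the tree.

Given the data, the probability of reaching a node $v$ factorizes as $\prod_i q_{i,v}(z_i)$. Hence, conditionally on the first $t$ bits, the examples are still independent. We denote their conditional laws by $\mu_i^t$, and the final ones by $\mu_i^\infty$. Each $(\mu_i^t)_{t\ge0}$ is a martingale, and each bit changes only the law of the speaker. The protocol *has leakage $b$* if
$$\mu_i^t\le e^bP_i\qquad\text{almost surely, for all } i,t.$$
A fully interactive $\varepsilon$-locally private protocol [JMNR19] has leakage $\varepsilon$, however long it runs.

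**Losses.** Some restriction on $f$ is necessary. If each user reports the signs of $2\log_2 n$ independent Gaussian coordinates, the indicator of the reported patterns has $\widehat R=1$ and $R\le 1/n$. We use a version of Barron's norm [Bar93]. Let $\iota=\sqrt{-1}$ and $e_w(x)=e^{\iota\langle w,x\rangle}$, and set
$$\|g\|_{\mathcal B}=\inf\Big\{\int(1+|w|)\,|m|(dw)\ :\ g=\int e_w\,m(dw)\Big\},\qquad \|f\|_{\mathcal B}=\max_{y=\pm1}\|f(\cdot,y)\|_{\mathcal B}.$$
Here $m$ ranges over complex measures and $|w|$ is the Euclidean norm.

Section 2 describes two motivating examples. Section 3 states the general bounds, and Section 4 returns to the examples. The general bounds are proved in Section 5, and the applications in the appendices.

## 2 Two examples

### Example #1: Fitting classifiers with limited communication

Suppose that $x_i\sim\mathsf N(0,I_d)$ with $d\ge n$, and that the labels are independent fair signs. The data are linearly separable, although every classifier has test error $1/2$. More generally, a Gaussian sample with $d$ proportional to $n$ has projections whose empirical law is far from Gaussian [BKN18]. Many of these can be found in polynomial time [MZ24].

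Now let the users run gradient descent with compressed gradients. Each round reveals little, but the server can adapt its requests and revisit the same examples indefinitely. We ask how much must be communicated before the training error of a halfspace, or of a neural network, can separate from its test error.

### Example #2: Uncoupled learning in a random game

Each of $n$ players chooses an action $\sigma_i\in\{\pm1\}$ and earns $\sigma_i(h+\sum_{j\ne i}A_{ij}\sigma_j)$. Here $h\neq0$ is a constant, $A_{ii}=0$, and the other entries of $A$ are i.i.d. $\mathsf N(0,1/n)$. This is the Sherrington–Kirkpatrick game [GBB24, CG26], with independent couplings and a field.

A mixed profile is described by its vector of means $s\in[-1,1]^n$. Fix $\beta>0$, and let $F(u)=\tanh(\beta(h+u))$ be the logit response. We call $s$ an *$\epsilon$-equilibrium* if
$$\frac1n\sum_{i=1}^n\big(s_i-F((As)_i)\big)^2\le\epsilon .$$
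An exact equilibrium exists by Brouwer's theorem.

A learning rule is *uncoupled* if each player knows only their own payoffs, here one row of $A$ [HMC03]. Communication lower bounds for such rules are known for specially constructed games [HM10, BR17]. For random two-player games, Galla and Farmer [GF13] found that reinforcement learning becomes chaotic past a threshold, and conjectured that some games are unlearnable by any algorithm. We ask whether the analogous threshold in the present game binds every uncoupled rule.

## 3 Main results

We assume one of the following conditions on the features. The labels may depend on the features arbitrarily.

**G.** For every $i$, $x_i\sim\mathsf N(0,I_d)$. In this case we set $b_*=b$.

**S.** For every $i$ and $v\in\mathbb R^d$, $\mathbb E\,e^{\langle v,x_i\rangle}\le e^{|v|^2/2}$. In this case we set $b_*=b+\sqrt d$.

Unless stated otherwise, $C,c>0$ denote universal constants. We write
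$$\Delta=\sqrt{\frac{b_*+\log(1/\delta)}{n}} .$$

### 3.1 Upper and lower bounds

**Theorem 1.** *Assume G or S, and let $\delta\in(0,1)$. Let $f$ be the output of a protocol with leakage $b\ge1$. Then, with probability at least $1-\delta$,*
$$|\widehat R(f)-R(f)|\le C\,\|f\|_{\mathcal B}\,\Delta .$$
*For a protocol that uses $B\ge 1$ bits, the same holds with $b=B+\log(n/\delta)$.*

Under G, the bound depends neither on the dimension nor on the number of rounds. It is attained without interaction.

**Theorem 2.** *Assume G, and let $1\le B\le\min(n,d)$. There is a one-round protocol that uses $B$ bits, has leakage $B$, and outputs $f$ with $\|f\|_{\mathcal B}\le2$ and*
$$\mathbb E\big[\widehat R(f)-R(f)\big]\ge c\sqrt{B/n}.$$

Take $\delta=1/n$ in Theorem 1. Under G, the two theorems then determine the worst-case expected gap up to a constant factor, for $\log n\le B\le\min(n,d)$.

### 3.2 Discussion

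For linear statistics, the rate $\sqrt{B/n}$ is familiar from distributed mean estimation [BGM+16, BHÖ20]. Indeed, $B$ bits move a posterior mean by $O(\sqrt B)$, and the moves of different users are orthogonal. The same argument for moments of degree $k$ gives only $\sqrt{B^k/n}$, so it does not handle nonlinear losses.

The closest result in spirit is due to Blanc [Bla23]. There, nearly $n^2$ one-bit queries do not cause overfitting, provided each is answered by a random example whose identity is hidden. Our users are identified and are selected by the server, which is why the loss must be restricted.

Our proof uses the PAC-Bayes method with a Gaussian perturbation of the parameter [LS02, CG17]. It also uses hypercontractivity, which was applied to communication bounds for Gaussian problems in [DH24]. There are two obstacles.

1. An affordable perturbation of $w$ has norm about $\sqrt{d/b}$, which would erase the function $e_w$. We replace the perturbed function by an unbiased surrogate. The surrogate can be enormous pointwise, but its average under any posterior of leakage $b$ is typically of order one.
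2. Under full interaction, concentration requires control of this average along the whole transcript, whose length is arbitrary. We bound its maximum by its variation, and its variation by its maximum, in such a way that the two inequalities close.

We do not know whether the term $\sqrt d$ under S, or the term $\log n$ for small $B$, is needed. We also leave open the sharp rate when each user holds many examples.

## 4 Applying the general bound

### Example #1: Classifiers

**Corollary 1.** *In the setting of Theorem 1, each of the following holds with probability at least $1-\delta$.*

*(a) Let the output be a network $g(x)=\sum_j c_j\phi(\langle w_j,x\rangle+t_j)$ of any width, with $\|\phi\|_{\mathcal B}\le1$. Its training and test square errors differ by at most $C\big(1+\sum_j|c_j|(1+|w_j|)\big)^2\Delta$.*

*(b) Let the output be $f(x,y)=g(Wx,y)$, where $W\in\mathbb R^{m\times d}$, $\|W\|_{\rm op}\le1$, and $g(\cdot,y)$ is $L$-Lipschitz and bounded by one. Both $W$ and $g$ may depend on the transcript. For any fixed $\kappa>0$, the gap is at most $4\kappa+C(m,L,\kappa)\Delta$.*

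*(c) Assume G, and let the output be a halfspace. Its training and test classification errors differ by at most $C\sqrt\Delta$.*

Part (b) covers deep networks with a narrow first layer. Part (c) needs no margin, and we do not claim that its exponent is optimal. It shows that on pure noise the training error stays close to $1/2$ until the budget reaches $\Omega(n)$ bits per user, even though the data are separable.

### Example #2: The random game

Let $G\sim\mathsf N(0,1)$. Since $h\ne0$, the equation $Q=\mathbb E F(\sqrt Q\,G)^2$ has a unique solution in $[0,1]$, and this solution is positive (the Latała–Guerra lemma [Tal11]). Define
$$\Lambda=\mathbb E\,F'(\sqrt Q\,G)^2 .$$
The condition $\Lambda>1$ is the mean-field criterion for chaos in the iteration $s\mapsto F(As)$ [Ces94].

**Corollary 2.** *Consider protocols in which player $i$ holds row $i$ of $A$, and let $n\to\infty$.*

*(a) For every $\epsilon>0$, an $\epsilon$-equilibrium can be found with probability $1-o(1)$ using $O(n)$ bits per player. If $\Lambda\le1$, then $O(1)$ bits per player suffice. The constants depend on $\beta,h,\epsilon$.*

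*(b) If $\Lambda>1$, there are $\epsilon,c_0>0$, depending on $\beta,h$, such that every protocol using at most $c_0n$ bits outputs an $\epsilon$-equilibrium with probability $o(1)$.*

Suppose the game is repeated. Each player sees all past actions, knows their own payoffs, and picks a mixed action by an arbitrary rule. Playing $T$ rounds and then announcing the rounded mixed actions uses $T+O(1)$ bits. Hence, when $\Lambda>1$, every uncoupled rule needs $\Omega(n)$ rounds to approach equilibrium. This is a form of the unlearnability conjectured in [GF13]. It concerns failure to converge, and does not assert that the trajectories are chaotic.

## 5 Proof of main results

### 5.1 Reduction to a bound on the posteriors

The following statement holds uniformly in $w$. It allows $\mu_i^0\ne P_i$, which we need for Corollary 2.

**Proposition 1.** *Assume G or S. Let $(\mu_i^t)_{t\ge 0}$, $i\le n$, be martingales of probability measures on a finite binary tree. Suppose that each node changes the measure of a single user, and that $\mu_i^t\le e^bP_i$ throughout, where $b\ge1$. Let $a_i$ be fixed functions with $|a_i|\le1$. Then, with probability at least $1-\delta$,*
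$$\Big|\frac1n\sum_{i=1}^n(\mu_i^\infty-\mu_i^0)(a_ie_w)\Big|\le C(1+|w|)\,\Delta\qquad\text{for all } w\in\mathbb R^d. \tag{1}$$

*Proof of Theorem 1.* Apply (1) with $a_i=\mathbf 1\{y=1\}$ and with $a_i=\mathbf 1\{y=-1\}$. Integrating against measures that represent $f(\cdot,\pm1)$ gives
$$\Big|\frac1n\sum_i\mu_i^\infty(f)-R(f)\Big|\le C\|f\|_{\mathcal B}\Delta .$$
Given the transcript, $f$ is fixed, $|f|\le\|f\|_{\mathcal B}$, and the $z_i$ are independent with laws $\mu_i^\infty$. Hoeffding's inequality therefore bounds $|\widehat R(f)-n^{-1}\sum_i\mu_i^\infty(f)|$ by the same quantity. Since $b\ge1$, dividing $\delta$ among these events only changes $C$.

Now suppose the protocol uses $B$ bits. Modify it so that each user, independently with probability $\alpha=\delta/(2n)$, ignores their example and sends uniform bits throughout. The transcript is unchanged with probability at least $1-\delta/2$. In the modified protocol $\alpha2^{-B}\le q_{i,v}\le1$, so its leakage is at most $\log(2^B/\alpha)$. The first part now applies. ∎

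In Sections 5.2–5.4 we prove Proposition 1. Increasing $b$, we may assume that it is an integer, and that $b\ge\sqrt d$ in case S. It then suffices to prove (1) with $b$ in place of $b_*$.

### 5.2 Random surrogates for Fourier features

Let $\mathcal N_i$ be the set of complex measures $a\mu$, where $|a|\le1$ and $\mu\le e^bP_i$ is a probability measure. This set is closed under multiplication by $e_w$. For every $p>0$ we write $\|D\|_p=(\mathbb E|D|^p)^{1/p}$.

**Lemma 1.** *There are functions $\psi_\omega:\mathbb R^d\to\mathbb C$, and distributions $\pi$ and $(\pi_w)_{w\in\mathbb R^d}$ of the index $\omega$, such that the following hold for all $w$, all $i$, and all $\nu,\nu'\in\mathcal N_i$.*

*(a) $\mathrm{KL}(\pi_w\|\pi)\le Cb(1+|w|^2)$.*

*(b) $\mathbb E_{\omega\sim\pi_w}\,\nu(\psi_\omega)=\nu(e_w)$.*

*(c) Under $\pi_w$, the variable $D=\mathrm{Re}\,(\nu-\nu')(\psi_\omega)$ satisfies $\|D\|_{12}\le C$ and $\|D\|_{12}^2\le C\|D\|_{1/2}$.*

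*Proof.* Let $g\sim\mathsf N(0,I_d)$. Let $T_r$ be the Ornstein–Uhlenbeck operator, which multiplies the Hermite component of degree $k$ by $r^k$. Nelson's inequality [Nel73] states that $\|T_rY\|_q\le\|Y\|_p$ if $1<p\le q$ and $r^2\le(p-1)/(q-1)$.

For $0\le s<1$, define
$$K_s(g,x)=\begin{cases}\exp\big\{\iota s\langle g,x\rangle+s^2|x|^2/2\big\}&\text{in case S},\\[4pt] (1+s^2)^{-d/2}\exp\Big\{\dfrac{2\iota s\langle g,x\rangle+s^2|x|^2+s^2|g|^2}{2(1+s^2)}\Big\}&\text{in case G}.\end{cases}$$
The first kernel is the generating function of the Hermite polynomials in $g$, evaluated at $\iota sx$. The second is Mehler's kernel $\sum_\alpha(\iota s)^{|\alpha|}H_\alpha(g)H_\alpha(x)$, where $(H_\alpha)$ is the orthonormal Hermite basis. In both cases,
$$T_rK_s(\cdot,x)=K_{rs}(\cdot,x),\qquad \mathbb E_gK_s(g,x)=1. \tag{2}$$
Both kernels are absolutely integrable in $(g,x)$, which justifies the uses of Fubini's theorem below.

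*Step 1: a second moment bound.* Fix $s^2=1/(2b)$. We claim that
$$\mathbb E_g\big|\nu(K_s(g,\cdot))\big|^2\le e^3\qquad\text{for all }\nu\in\mathcal N_i. \tag{3}$$

In case G, the $x$-marginal of $\nu$ has a density $\varrho$ with respect to the Gaussian measure, with $|\varrho|\le e^b$ and $\|\varrho\|_1\le1$. By Mehler's expansion and Nelson's inequality, the left side of (3) equals $\|T_s\varrho\|_2^2\le\|\varrho\|_{1+s^2}^2\le e^{2bs^2}=e$.

In case S, write $\nu=a\mu$ and $t=s^2$. Integrating over $g$ bounds the left side of (3) by
$$I=\iint e^{t\langle x,x'\rangle}\mu(dx)\,\mu(dx').$$
Let $S$ and $S'$ be sums of $b$ independent feature vectors, drawn from $\mu$ and from $P_i$ respectively. By Jensen's inequality, $\mu\le e^bP_i$, and condition S,
$$I^b\le\int\mathbb E\,e^{t\langle x,S\rangle}\mu(dx)\le e^b\,\mathbb E\,e^{t^2|S|^2/2}.$$
The same three facts give
$$\big(\mathbb E\,e^{t^2|S|^2/2}\big)^b\le e^{b^2}\,\mathbb E\,e^{bt^2|S'|^2/2}=e^{b^2}\,\mathbb E\,e^{t\sqrt b\langle g,S'\rangle}\le e^{b^2}\,\mathbb E\,e^{|g|^2/8}\le e^{b^2+d}.$$
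Thus $I\le e^{2+d/b^2}\le e^3$, which proves (3).

*Step 2: the construction.* Set $\sigma=4^{-6}s$.

In case S, take $\omega=\theta\in\mathbb R^d$ and $\psi_\theta(x)=\exp\{\iota\langle\theta,x\rangle+\sigma^2|x|^2/2\}$. Let $\pi=\mathsf N(0,\sigma^2I_d)$, and let $\pi_w$ be the law of $w+\sigma g$. The divergence equals $|w|^2/(2\sigma^2)$, so (a) holds. In this case we set $U=1$.

In case G, take $\omega=(\theta,\tau)\in\mathbb R^d\times\mathbb R$ and
$$\psi_{\theta,\tau}(x)=(1+\sigma^2)^{-d/2}\exp\Big\{\tau+\frac{(1+\sigma^2)|\theta|^2}{2}+\iota\langle\theta,x\rangle+\frac{\sigma^2|x|^2}{2(1+\sigma^2)}\Big\}.$$
Put $\sigma_1=\sigma/(1+\sigma^2)$. Under $\pi$, let $\theta\sim\mathsf N(0,\sigma_1^2I_d)$, and let $\tau$ be independent with density $e^{-|\tau|}/2$. Under $\pi_w$, let
$$\theta=w+\sigma_1g,\qquad \tau=\tfrac12(1+\sigma^2)\big(|w|^2-2\langle\theta,w\rangle\big)+\log U,$$
where $U$ is uniform on $(0,2)$ and independent of $g$. The density of $\log U$ is at most one. The divergence is therefore at most $|w|^2/(2\sigma_1^2)+\log2+\mathbb E|\tau|$, and (a) holds again.

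In both cases, substitution shows that under $\pi_w$,
$$\psi_\omega(x)=U\,e_w(x)\,K_\sigma(g,x).$$
Since $\mathbb EU=1$, claim (b) follows from (2).

*Step 3: comparison of moments.* The independent factor $U$ multiplies each norm in (c) by a constant, so we may drop it. By (2) and (3), we then have $D=T_{4^{-6}}Y$ for a real function $Y$ with $\|Y\|_2\le C$. Nelson's inequality, followed by Hölder's inequality on the Hermite coefficients, gives
$$\|D\|_{12}\le\|T_{4^{-5}}Y\|_2\le\|D\|_2^{5/6}\,\|Y\|_2^{1/6}.$$
In particular $\|D\|_{12}\le C$. Hölder's inequality also gives $\|D\|_2\le\|D\|_{1/2}^{5/23}\|D\|_{12}^{18/23}$. Combining the two, $\|D\|_{12}\le C\|D\|_{1/2}^{25/48}$. This implies (c), because $25/48>1/2$ and $\|D\|_{1/2}\le C$. ∎

### 5.3 Martingales that move one at a time

For a finite real path $Z$ starting at zero, define its maximum and its 3-variation by
$$Z^*=\max_t|Z(t)|,\qquad V(Z)=\sup_{t_0<t_1<\cdots}\Big(\sum_k|Z(t_{k+1})-Z(t_k)|^3\Big)^{1/3}.$$
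Let $Z^{[L]}$ be the path frozen at the first time $t$ for which $|Z(t)|+|Z(t+1)-Z(t)|>L$. Then $|Z^{[L]}|\le L$, and $Z^{[L]}=Z$ whenever $3Z^*\le L$. Define
$$\Gamma(Z)=\sum_{j\ge1}4^{-j}\,V\big(Z^{[2^j]}\big).$$
Keeping only the term with the smallest $j\ge1$ such that $2^j\ge3Z^*$, we obtain
$$V(Z)\le36\,(1+Z^*)^2\,\Gamma(Z). \tag{4}$$

**Lemma 2.** *Let $Z_1,\dots,Z_n$ start at zero and run for an almost surely finite number of steps. At each step, one of them moves by $\pm D$ with a fair sign, where $D$ and the index of the moving process are determined by the past. Then, for every $\lambda\in\mathbb R$,*
$$\mathbb E\exp\Big\{\lambda\sum_iZ_i(\infty)-42\lambda^2\sum_i(Z_i^*)^2\Big\}\le1,\qquad \mathbb E\exp\Big\{c\sum_i\Gamma(Z_i)\Big\}\le2^n. \tag{5}$$

*Proof.* The size of each step is known in advance, so every $Z_i^{[L]}$ is a martingale.

For the first inequality we may take $\lambda>0$. Let $L=1/(2\lambda)$. Since only one factor moves at each step, $\prod_i(1+\lambda Z_i^{[L]})$ is a positive martingale. It suffices to check that
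$$\log\big(1+\lambda Z_i^{[L]}(\infty)\big)\ge\lambda Z_i(\infty)-42\lambda^2(Z_i^*)^2 .$$
If $3Z_i^*\le L$, this follows from $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Otherwise $u=\lambda Z_i^*>1/6$. The right side is then at most $u-42u^2\le-1$, while the left side is at least $-\log2$.

For the second inequality we use two classical facts.

- Lépingle's inequality [Lép76]: every martingale $M$ satisfies $\mathbb E\,V(M)^2\le C\,\mathbb E(M(\infty)-M(0))^2$.
- The energy inequality [DM82, Ch. VI]: let $A$ be adapted and nondecreasing, with $A_0=0$ and $\mathbb E[A_\infty-A_{t-1}\mid\mathcal F_t]\le K$ for all $t\ge1$. Then $\mathbb EA_\infty^k\le k!\,K^k$ for all integers $k\ge1$.

Let $M$ be a martingale in $[-1,1]$, and let $A_t$ be its 3-variation up to time $t$. By subadditivity, $A_\infty-A_{t-1}$ is at most 2 plus the 3-variation from time $t$ on. The two facts therefore give
$$\mathbb E\,e^{cV(M)}\le2. \tag{6}$$

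To pass to $n$ martingales, consider a finite path $m$ in $[-1,1]$. Let $\Phi(m)$ be the supremum of $\mathbb E\,e^{cV(M)}$ over all continuations $M$ of $m$ by finitely many fair steps within $[-1,1]$. Then $\Phi(m)\ge e^{cV(m)}$, and $\Phi\le2$ on the one-point path by (6). By concatenating continuations, $\Phi$ does not increase in expectation under a fair step. It is also unchanged when the last value of the path is repeated.

Hence the product over $i$ of $\Phi$, evaluated on the path of $2^{-j}Z_i^{[2^j]}$ up to time $t$, is a supermartingale. Fatou's lemma gives
$$\mathbb E\exp\Big\{c\sum_i2^{-j}V\big(Z_i^{[2^j]}\big)\Big\}\le2^n\qquad\text{for every }j\ge1 .$$
Average these exponents with weights $2^{-j}$ and use the convexity of the exponential. ∎

### 5.4 A maximal inequality, and the proof of Proposition 1

We first make all steps fair. Suppose a node replaces $\mu_i^t$ by $\mu'$ or $\mu''$, with probabilities $1-p$ and $p$. Replace this step by the walk $p_0=p$, $p_{k+1}=p_k\pm\min(p_k,1-p_k)$, with fair signs. Along the walk, give user $i$ the measure $(1-p_k)\mu'+p_k\mu''$.

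The walk is absorbed in $\{0,1\}$ almost surely, and it is absorbed at 1 with probability $p$. The joint law of the final measures is therefore unchanged. All intermediate measures are still bounded by $e^bP_i$.

In this refined process, define
$$Z_i(t)=Z_i(t;\omega)=\mathrm{Re}\,(\mu_i^t-\mu_i^0)(a_i\psi_\omega).$$
For each fixed $\omega$, these processes satisfy the hypotheses of Lemma 2. We write $\mathbb E_w$ for expectation over $\omega\sim\pi_w$, with the transcript held fixed.

**Lemma 3.** *For every finite transcript, every $w$ and every $i$,*
$$\mathbb E_w(Z_i^*)^2\le C\big(1+\mathbb E_w\Gamma(Z_i)\big).$$

*Proof.* Drop the index $i$, and take all norms under $\pi_w$. Set
$$X=\mathbb E_w(1+Z^*)^2,\qquad v=\mathbb E_wV(Z)^{1/2}.$$
Both are finite, by Lemma 1(c) and the finiteness of the path. Fix times $t_0<t_1<\cdots$, and let $D_k=Z(t_{k+1})-Z(t_k)$. Lemma 1(c) and the triangle inequality in $\ell^6$ give
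$$\sum_k\|D_k\|_{12}^6\le C\sum_k\big(\mathbb E_w|D_k|^{1/2}\big)^6\le C\Big(\mathbb E_w\Big[\sum_k|D_k|^3\Big]^{1/6}\Big)^6\le Cv^6 .$$

Scan the path, and start a new ball whenever the $L^{12}$ distance from the current center exceeds $r$. By the last display, this covers $\{Z(t)\}_t$ by $N(r)\le1+Cv^6/r^6$ balls of radius $r$. By Lemma 1(c), the diameter of this set is at most $C$. The chaining bound in $L^{12}$ [vdVW96, Corollary 2.2.5] gives
$$\|Z^*\|_{12}\le C\int_0^CN(r)^{1/12}\,dr\le C(1+\sqrt v).$$
Thus $X\le C(1+v)$. On the other hand, (4) and the Cauchy–Schwarz inequality give $v\le6\sqrt{X\,\mathbb E_w\Gamma(Z)}$. Together, these imply $X\le C(1+\mathbb E_w\Gamma(Z))$. ∎

*Proof of Proposition 1.* Suppose a function $\Xi$ of the transcript and of $\omega$ satisfies $\mathbb E\,e^{\Xi}\le1$ for each $\omega$. By Markov's inequality, $\int e^\Xi d\pi\le1/\delta'$ with probability at least $1-\delta'$. On that event, the Donsker–Varadhan formula gives
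$$\mathbb E_w\Xi\le\mathrm{KL}(\pi_w\|\pi)+\log(1/\delta')\qquad\text{for all }w. \tag{7}$$

For $k\ge0$, let $L_k=C_1b4^k+\log(1/\delta)$, with $C_1$ a large constant, and let $\lambda_k=\sqrt{L_k/n}$. Apply (7) to the second inequality in (5) with $\delta'=\delta/4$. Apply it also to the first inequality with $\lambda=\pm\lambda_k$ and $\delta'=2^{-k-4}\delta$, for every $k$. The total failure probability is at most $\delta/2$.

Fix $w$, and let $k$ be minimal with $1+|w|\le2^k$. By Lemma 1(a), the right side of (7) is at most $L_k$ in the three applications relevant to $k$. If $L_k>n$, then (1) is trivial, since its left side is at most 2. Otherwise,
$$c\sum_i\mathbb E_w\Gamma(Z_i)\le n\log2+L_k\le2n .$$
Lemma 3 then gives $\sum_i\mathbb E_w(Z_i^*)^2\le Cn$, and hence
$$\Big|\frac1n\sum_i\mathbb E_wZ_i(\infty)\Big|\le C\lambda_k+\frac{L_k}{n\lambda_k}\le C(1+|w|)\Delta .$$
By Lemma 1(b), the average on the left is the real part of the average in (1). Replacing $a_i$ by $-\iota a_i$ handles the imaginary part. ∎

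### 5.5 Achieving the bound

*Proof of Theorem 2.* Each user sends the signs of their first $B$ coordinates, so the leakage is $B\log2$. For $j\le B$, let $w_j$ be $B^{-1/2}$ times the majority sign in coordinate $j$, with ties broken at random. Set the other coordinates of $w$ to zero, and output $f(x,y)=\sin\langle w,x\rangle$. Then $\|f\|_{\mathcal B}\le2$ and $R(f)=0$.

For fixed $i$, the variables $\sqrt B\,w_jx_{ij}$, $j\le B$, are i.i.d. Each is distributed as $|G|$ times an independent sign of mean $\rho$. Here $n\rho$ is the expected absolute value of a sum of $n$ fair signs, so $(2n)^{-1/2}\le\rho\le n^{-1/2}$ by Khintchine's inequality. Therefore
$$\mathbb E\widehat R(f)=\mathrm{Im}\Big[\big(e^{-1/(2B)}+\iota\rho\,\mathbb E\sin(|G|/\sqrt B)\big)^B\Big].$$
From $u-u^3/6\le\sin u\le u$ for $u\ge0$, we get $0.5\le\sqrt B\,\mathbb E\sin(|G|/\sqrt B)\le0.8$. The number in brackets thus has modulus at least $e^{-1/2}$. Its argument lies between $c\sqrt{B/n}$ and $0.8\sqrt e<\pi/2$. The claim follows. ∎

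## Appendix A: Proof of Corollary 1

**Lemma 4.** *Assume G or S, and fix $m,L,\kappa$. There is a function $\chi:\mathbb R^m\to[0,1]$ with $\mathbb E[1-\chi(Wx_i)]\le\kappa$ for all $i$ and all $\|W\|_{\rm op}\le1$, and with the following property. Every $L$-Lipschitz $g:\mathbb R^m\to[-1,1]$ has an approximation $\tilde g$ such that*
$$|g-\tilde g|\le\kappa+1-\chi,\qquad \|\tilde g\|_{\mathcal B}+\|\chi\|_{\mathcal B}\le C(m,L,\kappa).$$

*Proof.* Since $\mathbb E|Wx_i|^2\le m$, we can take $\chi$ smooth, compactly supported, and equal to one on the ball of radius $\sqrt{m/\kappa}$. Let $\tilde g$ be a mollification of $g\chi$ within uniform distance $\kappa$. Its support and each of its derivatives are bounded in terms of $m,L,\kappa$. Hence so is its Barron norm. ∎

For (a), the definition gives $\|\phi(\langle w,\cdot\rangle+t)\|_{\mathcal B}\le1+|w|$ and $\|g_1g_2\|_{\mathcal B}\le\|g_1\|_{\mathcal B}\|g_2\|_{\mathcal B}$. Apply Theorem 1 to $(y-g(x))^2$.

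For (b), composition with $W$ does not increase the Barron norm. Apply Lemma 4 for each label, and then Theorem 1 to $\tilde g(Wx,y)$ and to $\chi(Wx)$.

For (c), assume $\Delta\le1$, put $\eta=\sqrt\Delta$, and let $w$ be the unit normal of the halfspace. For a half-line $H$, let $I$ be the set of points of $[-1/\eta,1/\eta]$ at distance at least $\eta$ from the complement of $H$. Let $g_H$ be the convolution of $\mathbf 1_I$ with $\eta^{-1}k(\cdot/\eta)$, for a fixed smooth density $k$ supported in $(-1,1)$. Then
$$0\le g_H\le\mathbf 1_H,\qquad \mathbb E(\mathbf 1_H-g_H)(G)\le C\eta,\qquad |\hat g_H(\xi)|\le C\min(\eta^{-1},|\xi|^{-1})\,|\hat k(\eta\xi)| .$$
The last bound gives $\|g_H\|_{\mathcal B}\le C/\eta$.

For each label, the error event is a half-line in $\langle w,x\rangle$. Applying Theorem 1 to the corresponding minorants shows that the training error is at least the test error minus $C(\eta+\Delta/\eta)$. The same argument for the complementary event gives the reverse inequality. ∎

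## Appendix B: Proof of Corollary 2

Let each player privately draw a $\mathsf N(0,1/n)$ diagonal entry, and let $x_i$ be $\sqrt n$ times the completed row $i$. Then condition G holds with $d=n$. For $w=s/\sqrt n$ we have $|w|\le 1$. With probability $1-o(1)$, we also have $\langle w,x_i\rangle=(As)_i+o(1)$ uniformly in $i$ and $s$.

For $0\le q\le p\le1$ and independent standard Gaussians $G,G'$, define
$$\Psi_p(q)=\mathbb E_G\Big[\big(\mathbb E_{G'}F(\sqrt q\,G+\sqrt{p-q}\,G')\big)^2\Big].$$
This function is jointly continuous. By the Hermite expansion, it is a power series in $q$ with nonnegative coefficients. Moreover $\Psi_Q(Q)=Q$ and $\Psi_Q'(Q)=\Lambda$, and $\Psi_Q$ is strictly convex because $F$ is not affine.

### B.1 The upper bounds

Let each player send the entries of $x_i$, rounded to a finite symmetric grid with mean square error at most $\eta^2$. The resulting error in $A$ has operator norm at most $3\eta$ with probability $1-o(1)$ [YBK88]. An exact equilibrium for the rounded matrix is then a $(3\beta\eta)^2$-equilibrium for $A$.

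If $\Lambda\le1$, iterate $s^{k+1}=F(As^k)$, starting from $s_i^0=F(\sqrt Q\,\xi_i)$ with independent standard Gaussians $\xi_i$. We use state evolution for matrices with independent entries [GHN24, Theorem 1 with $\rho=0$]. It states that the empirical law of $(As^0,\dots,As^k)$ converges to a centered Gaussian vector, independent of the initialization, with covariances $\lim\langle s^j,s^l\rangle/n$.

It follows that $|s^k|^2/n\to Q$, and that $q_k=\lim\langle s^k,s^{k+1}\rangle/n$ satisfies $q_k=\Psi_Q(q_{k-1})$, with $q_{-1}=0$. Strict convexity and $\Lambda\le1$ give $\Psi_Q(q)>q$ on $[0,Q)$, so $q_k\uparrow Q$. The residual of $s^k$ converges to $2(Q-q_k)$, which is below $\epsilon/2$ for some fixed $k$. Since $F$ is Lipschitz and $\|A\|_{\rm op}\le3$ with high probability, the iterates can be broadcast with $O(1)$ bits of precision.

### B.2 The lower bound

We show that the map $\Psi_Q$ limits every protocol. Bounding a whole class of algorithms by the second moment of a conditional expectation is a technique used for first order methods in [CMW20].

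Since $\Lambda>1$, there is $q_*<Q$ with $\Psi_Q(0)\le\Psi_Q(q_*)<q_*$. Fix a small $\eta>0$ and set $\epsilon=\eta^2$. We will choose $c_0$ small given $\eta$, and then take $n$ large. The symbol $o_\eta$ denotes a quantity bounded by a function of $\eta,\beta,h$ that vanishes as $\eta\to0$.

By the modification in Section 5.1, with $\delta=1/n$, we may assume that the leakage is $b\le2c_0n$. The protocol has at most $n^2$ steps.

*Step 1: the directions revealed so far.* For a subspace $E\subset\mathbb R^n$, let $J_t(E)$ be the average over $i$ of the relative entropy of the projection of $\mu_i^t$ on $E$, with respect to the standard Gaussian. Then $0\le J_t(E)\le b$. Starting from $\{0\}$, add one direction at a time, as long as some direction increases $J_t$ by more than $\eta$. This produces a subspace $E_t$ of dimension at most $b/\eta$, determined by the first $t$ bits.

For any $w$, let $\bar w$ be its projection on $E_t$, and let $\bar F(u)=\mathbb EF(u+|w-\bar w|G)$. By the chain rule, the increase of $J_t$ in the direction $w-\bar w$ is the average conditional relative entropy of that coordinate, given the projection on $E_t$. Pinsker's inequality therefore gives
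$$\frac1n\sum_i\Big(\mu_i^t\big(F(\langle w,x\rangle)\big)-\mu_i^t\big(\bar F(\langle\bar w,x\rangle)\big)\Big)^2\le2\eta. \tag{8}$$

*Step 2: applying the general bound.* For every $t$, we apply Proposition 1 in two ways.

- We apply it to the protocol stopped at time $t$, with $a_i=1$.
- Conditionally on the first $t$ bits, we apply it to the rest of the protocol, with the constants $a_i=\eta\sqrt n\,v_i\,\mathbf 1\{\eta\sqrt n|v_i|\le1\}$. Here $v$ ranges over an $\eta$-net of the unit sphere of $E_t$.

There are at most $(n^2+1)(1+(3/\eta)^{b/\eta})$ applications. With probability at least $1-1/n$, all of them hold with $\Delta\le C(\eta)\sqrt{c_0}$.

Now use Lemma 4 with $m=1$, $L=2\beta$ and $\kappa=\eta^2/8$. The first family of bounds controls the average mass of $1-\chi$ under $\mu_i^t$ and under $\mu_i^\infty$. If $c_0$ is small enough, we obtain
$$\Big|\frac1n\sum_i\mu_i^t\big(g(\langle u,x\rangle)\big)-\mathbb Eg(|u|G)\Big|\le\eta^2, \tag{9}$$
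$$\Big|\frac1n\sum_ia_i\,(\mu_i^\infty-\mu_i^t)\big(g(\langle u,x\rangle)\big)\Big|\le\eta^2. \tag{10}$$
These hold for all $t$, all $v$ in the net, all $|u|\le1$, and all $2\beta$-Lipschitz $g$ bounded by one.

*Step 3: tracking the output.* Suppose that the output $s$ is an $\epsilon$-equilibrium. Put $w=s/\sqrt n$ and $p=|w|^2$. Define $m^t\in\mathbb R^n$ by
$$m_i^t=n^{-1/2}\,\mu_i^t\big(F(\langle w,x\rangle)\big).$$
Thus we evaluate the posterior at time $t$ on the final output, which is permitted because (8)–(10) are uniform in the direction.

Apply Hoeffding's inequality conditionally on the transcript. Outside an event of probability $o(1)$, it gives
$$\frac1n\sum_i\mu_i^\infty\Big(\big(s_i-F(\langle w,x\rangle)\big)^2\Big)\le2\epsilon .$$
By Jensen's inequality, $|w-m^\infty|^2\le2\epsilon$. The display and (9), with $g=F^2$, also give $p=\mathbb EF(\sqrt p\,G)^2+o_\eta$. Since $Q$ is the only solution of this equation in the compact set $[0,1]$, we have $p=Q+o_\eta$.

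Hence $|m^t|^2$ starts at $\Psi_p(0)=\Psi_Q(0)+o_\eta$ and ends at $Q+o_\eta$. It changes by at most $1/n$ per step, because only one coordinate moves. For small $\eta$, there is therefore a time $t$ with
$$\big||m^t|^2-q_*\big|\le1/n. \tag{11}$$

*Step 4: the contradiction.* Fix this $t$, and let $q=|\bar w|^2$, where $\bar w$ is the projection of $w$ on $E_t$.

Consider $\langle v,m^\infty-m^t\rangle$ for $v$ in the net. At most $\eta^2n$ coordinates are removed in the definition of $a_i$, and by the Cauchy–Schwarz inequality they contribute at most $2\eta$. The others contribute at most $\eta$, by (10). Passing from the net to the unit sphere of $E_t$ costs another $2\eta$. Therefore
$$\sqrt q=\max_{v\in E_t,\ |v|\le1}\langle v,w\rangle\le|m^t|+5\eta+\sqrt{2\epsilon}.$$
By (11), this gives $q\le q_*+o_\eta$.

On the other hand, (8), Jensen's inequality, and (9) with $g=\bar F^2$ give
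$$|m^t|^2\le\frac1n\sum_i\mu_i^t\big(\bar F(\langle\bar w,x\rangle)^2\big)+o_\eta\le\Psi_p(q)+o_\eta\le\Psi_Q(q_*)+o_\eta .$$
The last step uses the monotonicity and continuity of $\Psi$. Since $\Psi_Q(q_*)<q_*$, this contradicts (11) when $\eta$ is small enough. ∎
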